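\documentclass[a4paper,10pt,fleqn]{article}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tbl}[4]{\begin{pmatrix}#1&#2\\ #3&#4\end{pmatrix}}
\newcommand{\stbl}[4]{\left(\begin{smallmatrix}#1&#2\\ #3&#4\end{smallmatrix}\right)}
\begin{document}
\begin{center}
{\bf\LARGE A short proof of the magic odds-ratio theorem\\[1ex] for 2x2 probability tables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Running head:} The magic odds-ratio

\section*{Abstract}
Among the 2x2 probability tables of a given odds-ratio $L>1$, the most symmetric one need not have the largest entropy. Hasenclever and Scholz found that it does so exactly up to $L=W(1/e)^{-2}\approx 12.896$. Beyond this value it is a saddle point, and two L-shaped tables are the maxima.

We give a short proof of the full theorem. Two transfers of probability between cells reduce the problem to a single curve. One derivative along this curve then yields the threshold, the number and type of the critical points, and the limit of the maxima. No Lagrange system is solved, and Lambert's function $W$ serves only to name the constant.

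{\bf Keywords:} 2x2 tables, odds-ratio, maximum entropy, symmetry breaking

\section{Introduction}
The odds-ratio of a 2x2 probability table leaves both margins free, and it is natural to ask which margins make the entropy largest. Hasenclever and Scholz (2013, Theorem 1) discovered that the answer changes at a ``magic odds-ratio'', and they built a measure of association on this fact. Their proof, the only earlier one known to us, solves the Lagrange equations with the two real branches of Lambert's function and then goes through the combinations of branches.

Two observations make this unnecessary. First, a table of odds-ratio $L>1$ with unequal entries on its principal diagonal can always be improved without changing $L$. This leaves a one-parameter family of tables. Second, the slope of the entropy along this family has the sign of a constant minus an increasing function.

Section 2 fixes the notation. Section 3 states the two observations and deduces the theorem. The observations themselves are proved in the appendix, using only elementary calculus.

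\section{Tables of constant odds-ratio}
Let $\T$ be the set of tables $t=\stbl abcd$ with positive entries of sum one. The odds-ratio and the entropy are
\[
\lambda(t)=\frac{ad}{bc},\qquad H(t)=-a\ln a-b\ln b-c\ln c-d\ln d .
\]
Logarithms to base 2 would only rescale $H$. We write $\T_L$ for the smooth surface $\{\lambda=L\}$ in $\T$. For real $x$ and $v$ put
\begin{equation}\label{curve}
t_x(v)=\frac1{2S}\tbl{e^x}{e^v}{e^{-v}}{e^x},\qquad S=e^x+\cosh v,\qquad h_x(v)=H(t_x(v)).
\end{equation}
If $L=e^{2x}$, the curve $t_x$ consists of exactly those tables of $\T_L$ for which $a=d$, the parameter being $v=\ln\sqrt{b/c}$. The point $t_x(0)$ is the {\it diagonal table} of odds-ratio $L$. Matrix transposition sends $t_x(v)$ to $t_x(-v)$, so $h_x$ is even and $h_x'(0)=0$. Exchanging the two columns preserves $H$ and maps $\T_L$ diffeomorphically onto $\T_{1/L}$.

\section{Maxima of the entropy}
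{\bf Proposition 1 (Reduction to a curve):} {\it Let $L>1$, and let $t\in\T_L$ have $a\ne d$.\\
a) $t$ is not a critical point of $H$ on $\T_L$.\\
b) Some table of $\T_L$ with $a=d$ has strictly larger entropy than $t$.}

{\it Proof:} see appendix.

{\bf Proposition 2 (Entropy along the curve):} {\it Let $\delta(x)=x-1-e^{-x}$.\\
a) For every real $x$, $h_x''(0)$ has the sign of $\delta(x)$.\\
b) If $x>0$ and $\delta(x)\le0$, then $h_x'<0$ on $(0,\infty)$.\\
c) If $\delta(x)>0$, there is $v_x\in(0,x)$ such that $h_x'>0$ on $(0,v_x)$ and $h_x'<0$ on $(v_x,\infty)$. Moreover, $x-v_x\to0$ as $x\to\infty$.}

{\it Proof:} see appendix.

Let $w=W(1/e)$, that is, the positive number with $we^w=1/e$.

{\bf Theorem 1 (Magic odds-ratio; Hasenclever and Scholz, 2013):} {\it Put $L_{magic}=w^{-2}$ and consider $H$ on $\T_L$.
\begin{itemize}
\item For $1<L\le L_{magic}$, the diagonal table is the only critical point and the unique global maximum.
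\item For $L>L_{magic}$, there are exactly three critical points. The diagonal table is a saddle point. The other two are the global maxima and are transposes of each other. As $L\to\infty$, they tend to $\stbl{1/3}{1/3}{0}{1/3}$ and its transpose.
\end{itemize}
The result for $L<1$ is obtained from that for $1/L$ by exchanging the columns.}

{\it Proof:} Let $x=\ln\sqrt L>0$. The function $\delta$ is strictly increasing and vanishes at $-\ln w=1+w$. Hence $\delta(x)\le0$ if and only if $L\le L_{magic}$.

{\it Maxima.} By Proposition 2, $h_x$ attains its global maximum exactly at $v=0$ if $L\le L_{magic}$, and exactly at $v=\pm v_x$ otherwise. By Proposition 1b), the corresponding tables are precisely the global maxima of $H$ on $\T_L$; in particular, they are critical. By Proposition 1a), every critical point has the form $t_x(v)$ with $h_x'(v)=0$. The only further candidate is therefore $t_x(0)$ for $L>L_{magic}$.

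{\it Saddle point.} Let $L>L_{magic}$. Exchanging the columns of $t_{-x}(v)$ gives a second curve in $\T_L$ through $t_x(0)$, with entropy $h_{-x}(v)$. At $v=0$ the two curves have the independent directions $\stbl01{-1}0$ and $\stbl100{-1}$. Since $h_x'(0)=h_{-x}'(0)=0$, the diagonal table is critical. Since $\delta(x)>0>\delta(-x)$, Proposition 2a) shows that the Hessian there is indefinite.

{\it Limit.} The table $t_x(v_x)$ is proportional to $\stbl1{e^{v_x-x}}{e^{-v_x-x}}1$, which tends to $\stbl1101$ by Proposition 2c). \hfill$\Box$

\section{Examples of maximum entropy tables}
For $L=5$ we have $x\approx0.805$ and $\delta(x)<0$, so the maximum is the diagonal table, approximately $\stbl{0.345}{0.155}{0.155}{0.345}$.

For $L=40$ we have $x\approx1.844$ and $\delta(x)>0$. Here $v_x\approx1.603$, and the maxima are approximately $\stbl{0.355}{0.279}{0.011}{0.355}$ and its transpose. Their entropy is about $1.142$, against $1.092$ for the diagonal table. Because $0<v_x<x$, the ordering $a=d>b>c$ seen in this example holds at $t_x(v_x)$ for every $L>L_{magic}$.

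\section{Discussion}
The original proof introduces two multipliers, expresses the four cells through $W$, and arrives at three transcendental equations, one for each combination of branches. Counting the critical points then requires the range of $L$ in which each equation is solvable, and the uniqueness of its solution. These facts are asserted there without derivation. The diagonal table is classified afterwards by two separate second derivatives, one of which vanishes at $L=L_{magic}$.

Here, Proposition 1 and the single formula (\ref{slope}) below do all of this. The counting rests only on the monotonicity of $v\coth v$. The value $L=L_{magic}$ needs no separate treatment, and the maxima are seen to be global without any study of the boundary of $\T$.

Several ingredients have earlier sources. The curve (\ref{curve}) is the line $y=-z$ in the margin transformation coordinates of Hasenclever and Scholz (2013), and they test for the saddle point along the same two curves. They also compute the derivative of $H$ at fixed margins, though for another purpose (their Lemma 1). Levelling two cells is the classical transfer of Dalton (1920). Reading off a bifurcation from one scalar equation is familiar from the Curie--Weiss model (see Merhav, 2010, Section 4.6). What we add is the pairing of two transfers whose effects on the odds-ratio cancel, and the factorisation (\ref{slope}) with the decomposition (\ref{mix}).

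\section*{References}
Dalton, H. (1920) The measurement of the inequality of incomes. {\it The Economic Journal} 30, pp.~348--361.

Hasenclever, D., Scholz, M. (2013) Comparing measures of association in 2x2 probability tables. arXiv:1302.6161.

Merhav, N. (2010) Information Theory and Statistical Physics -- Lecture Notes. arXiv:1006.1565.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

{\bf Proposition 1 (Reduction to a curve)}

{\it Proof:} Exchanging $a$ and $d$ preserves $H$ and $\lambda$, so assume $a>d$. The directions $A=\stbl{-1}001$ and $B=\stbl{-1}11{-1}$ preserve the total probability. The derivatives in these directions are
\begin{align*}
\partial_AH&=\ln\frac ad, & \partial_A\ln\lambda&=\frac1d-\frac1a,\\
\partial_BH&=\ln\lambda, & \partial_B\ln\lambda&=-\left(\frac1a+\frac1b+\frac1c+\frac1d\right).
\end{align*}
Thus $A$ raises both $H$ and $\lambda$ while $a>d$, and $B$ raises $H$ but lowers $\lambda$ while $\lambda>1$.

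a) Choose $s>0$ with $\partial_{A+sB}\ln\lambda=0$ at $t$. Then $A+sB$ is tangent to $\T_L$ at $t$, and $\partial_{A+sB}H>0$.

b) Move from $t$ in direction $A$ until $a=d$. Now $\lambda>L$. Then move in direction $B$, which keeps $a=d$, until $\lambda=L$ again. This happens inside $\T$, because $\lambda\to0$ as $a=d\to0$. Both moves strictly increase $H$. \hfill$\Box$

{\bf Proposition 2 (Entropy along the curve)}

{\it Proof:} By (\ref{curve}), $h_x(v)=\ln(2S)-(xe^x+v\sinh v)/S$. Using $S'=\sinh v$ and $\cosh^2v-\sinh^2v=1$, we get
\begin{equation}\label{slope}
h_x'(v)=\frac{(xe^x+v\sinh v)\sinh v-Sv\cosh v}{S^2}
=\frac{e^x\sinh v}{S^2}\,\bigl(x-g(v)\bigr),
\end{equation}
where
\[
g(v)=v\,\frac{\cosh v+e^{-x}}{\sinh v},\qquad\text{extended continuously by } g(0)=1+e^{-x}.
\]
Note that $x-g(0)=\delta(x)$. Dividing (\ref{slope}) by $v$ and letting $v\to0$ gives a).

Now let $x>0$, as is the case in both b) and c). Since $(\cosh v+1)/\sinh v=\coth(v/2)$,
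\begin{equation}\label{mix}
g(v)=(1-e^{-x})\,v\coth v+e^{-x}\,v\coth\frac v2 ,
\end{equation}
and both weights are positive. For $v>0$ the function $v\coth v$ is strictly increasing, its derivative being $(\sinh v\cosh v-v)/\sinh^2v>0$. By rescaling, so is $v\coth(v/2)$. Hence $g$ increases strictly from $g(0)$ to $\infty$ on $[0,\infty)$.

If $\delta(x)\le0$, then $x-g<0$ on $(0,\infty)$, which gives b). If $\delta(x)>0$, then $x-g$ has exactly one positive zero $v_x$, where it passes from positive to negative. This gives the signs in c). Finally, (\ref{mix}) shows that $v<g(v)<v\coth(v/2)=v+2v/(e^v-1)$ for $v>0$. At $v=v_x$ we obtain
\[
0<x-v_x<\frac{2v_x}{e^{v_x}-1}<2 .
\]
As $x\to\infty$, the bound $2$ forces $v_x\to\infty$, and the sharper bound then gives $x-v_x\to0$. \hfill$\Box$

\end{document}
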